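\documentclass[reqno]{amsart}
\usepackage{amssymb}
\def\ve{{\varepsilon}}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\DD{{\mathcal{D}}}
\def\JJ{{\mathcal{J}}}
\def\MM{{\mathcal{M}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[Periodicity without convexity]{Infinite-horizon problems under periodicity constraint: existence without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We remove the convexity assumption from the existence theorem of Blot, Bouadi and Nazaret for discounted problems on periodic trajectories, for almost every linear perturbation of the Lagrangian. Suppose that the Lagrangian has H\"older regularity $\gamma>0$ in the state. An arbitrarily small Gaussian perturbation of regularity index $H\le\min(\gamma,2)$ then gives, almost surely, a unique solution, to which all minimizing sequences converge strongly. This range of $H$ is optimal for every $\gamma$. The same well-posedness holds for a prevalent set of H\"older perturbations of any order $s<\min(\gamma,2)$, and for a prevalent set of continuous perturbations when the Lagrangian is only continuous in the state.
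\end{abstract}

\maketitle
\noindent
{MSC 2020:} 49J05, 49J45, 49J55, 49N20.\\
{Key words:} periodic trajectory, nonconvex Lagrangian, Young measure, prevalence, random perturbation.

\section{Introduction}
Our purpose is to decide when optimal periodic trajectories exist in a discounted model which is neither periodic nor convex.

Motivated by equity between generations in optimal growth, Blot, Bouadi and Nazaret \cite{BBN} minimize
\begin{equation}\label{Eq:Model}
x\mapsto\int_0^{+\infty}e^{-rt}L(t,x(t),x'(t))\,dt
\end{equation}
over the $T$-periodic functions $x:\R_+\to\R^n$ with a given initial value. They obtain a solution when $L$ is a Carath\'eodory function, superlinear and convex in the velocity, and some trajectory has finite cost \cite[Theorem 4.2]{BBN}. Convexity excludes increasing returns, but it cannot simply be deleted. For Bolza's Lagrangian $L(t,x,y)=(y^2-1)^2+x^2$ and $x(0)=0$, minimizing sequences oscillate faster and faster and the infimum is not attained.
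\medskip

We ask whether this failure survives a small fluctuation of prices. We therefore fix $r,T>0$ and $\eta\in\R^n$, and consider
\begin{equation}\label{Eq:P}
\left.
\begin{array}{rl}
{\rm Minimize}&\displaystyle\JJ_a(x):=\int_0^{+\infty}e^{-rt}\big[L(t,x(t),x'(t))-a(t)\cdot x'(t)\big]\,dt\\[2mm]
{\rm when}&x\in W^{1,1}_{\rm loc}(\R_+;\R^n)\mbox{ is $T$-periodic and }x(0)=\eta .
\end{array}
\right\}
\end{equation}
We call this problem \emph{well posed} if it has a unique solution and every minimizing sequence converges to that solution in the norm of $W^{1,1}(0,T;\R^n)$.

The answer depends on the regularity $\gamma$ of $L$ in $x$. Let $a$ be a Gaussian process of the Mat\'ern family with index $H$, so that its paths are H\"older of every order below $H$. We prove that Problem \eqref{Eq:P} is almost surely well posed for all superlinear Lagrangians of regularity $\gamma$ if and only if
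\[
H\le\min(\gamma,2).
\]
The dimension is arbitrary. The Lagrangian is only measurable in time and continuous in the velocity, and no upper bound is imposed for large velocities. We do require local bounds on $L$, which replace the finite cost assumption of \cite{BBN}.

The averaging operator of \cite{BBN} reduces the problem to $[0,T]$, where we relax it by Young measures. We show that a relaxed solution which is not an ordinary curve can be moved by a distance of order $\ell$, at a cost $O(\ell^{1+\gamma})$, on a positive proportion of the intervals of length $\ell$. A fluctuation of $a$ rewards such a move by an amount of order $\ell^{1+H}$. If $H\le\gamma$, the velocity would then have to oscillate at every small scale, which an integrable function cannot do. The main difficulty is the bound on the cost when $\gamma>1$. A Taylor expansion gives only $O(\ell^2)$, and the remaining factor has to be extracted from minimality.
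\medskip

Existence without convexity is known under structural assumptions, such as concavity in the state \cite{CC}, or special scalar forms \cite{FMO}. For general Lagrangians, the closest results that we know are generic in the sense of Baire category or porosity. Zaslavski \cite{Za} and Ioffe and Zaslavski \cite{IZ} prove well-posedness for a generic integrand. Stegall's principle \cite{St} provides generic linear perturbations, which in $L^1$ are bounded measurable functions; see \cite{DW} for an application to bang-bang controls. For differential inclusions, Bressan \cite{Br} selects extremal solutions by means of a generic continuous covector, and Bressan and Staicu \cite{BS} construct random extremal solutions. These works do not give almost sure existence in \eqref{Eq:P}, nor do they determine how smooth $a$ may be.

Several of our arguments have a known origin. The comparison of a deterministic cost with a random gain is the idea of Imry and Ma, used by Aizenman and Wehr \cite{AW} to exclude coexistence of phases in disordered systems. Lemma \ref{lem:trunc} adapts a truncation from Tonelli's regularity theory (see \cite[Section 2.4]{CKOPW}). Lemma \ref{lem:goh} is a H\"older counterpart of the conditions of Goh \cite{Go} and of Jacobson and Speyer \cite{JS} for singular controls. The passage from random to prevalent perturbations was used for differential equations by Galeati and Gubinelli \cite{GG}.
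\medskip

The paper is arranged as follows. Section 2 contains the assumptions, the reduction to finite horizon and the relaxation. In Section 3 we construct the variations of small cost (Proposition \ref{pro:soft}). Section 4 gives the existence results, for Gaussian perturbations (Theorem \ref{th:gauss}) and for prevalent ones (Theorem \ref{th:prev}). In Section 5 we show that the exponents cannot be increased (Theorem \ref{th:sharp}).

\section{Notation and Preliminaries}

We write $B_R$ for the closed ball of radius $R$ centered at $0$, $(e_i)$ for the canonical basis of $\R^n$, $y^i$ for the coordinates of $y$, and $|E|$ for the Lebesgue measure of $E\subset\R$. The letters $c$ and $C$ denote positive constants which may change from line to line.

Let $\Lambda^0$ be the space of bounded continuous functions. If $s=k+\beta$ with $k\in\N$ and $0<\beta\le1$, let $\Lambda^s$ be the Banach space of functions with bounded derivatives of orders $0,\dots,k$, the last one being $\beta$-H\"older. Thus $\Lambda^1$ consists of Lipschitz functions and $\Lambda^2=C^{1,1}$.

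A Borel subset of a Banach space is \emph{shy} if some compactly supported Borel probability measure vanishes on all its translates. A set is \emph{prevalent} if it contains the complement of a shy set. Prevalent sets are dense, and a countable intersection of prevalent sets is prevalent \cite{HSY}.

Given $\gamma\in[0,2]$, we make the following assumptions on $L:\R_+\times\R^n\times\R^n\to\R_+$.
\begin{itemize}
\item[(a)] $L$ is measurable in $t$ and, for a.e. $t$, continuous in $(x,y)$.
\item[(b)] $L(t,x,y)\ge\rho(y)$, where $\rho\geq0$ and $\rho(y)/|y|\to+\infty$ as $|y|\to+\infty$.
\item[(c$_\gamma$)] For every $R>0$,
\[
\sum_{k=0}^{+\infty}e^{-rkT}\operatorname*{ess\,sup}_{t\in[kT,(k+1)T]}\ \sup_{|y|\le R}\|L(t,\cdot,y)\|_{\Lambda^\gamma(B_R)}<+\infty .
\]
\end{itemize}
They are in force until the end of Section 4. Condition (c$_0$) is just a local bound on $L$. A Lagrangian with more than two derivatives in $x$ is treated by taking $\gamma=2$.

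The perturbation $a:\R_+\to\R^n$ will be continuous, with $\sum_ke^{-rkT}\sup_{[kT,(k+1)T]}|a|$ finite. For $t\in[0,T]$ we set
\begin{equation}\label{Eq:avg}
\begin{split}
F(t,x,y)&:=\sum_{k=0}^{+\infty}e^{-r(t+kT)}L(t+kT,x,y),\\
\alpha(t)&:=\sum_{k=0}^{+\infty}e^{-r(t+kT)}a(t+kT).
\end{split}
\end{equation}
Up to the factor $\varrho(t):=e^{-rt}/(1-e^{-rT})$, these are the averages introduced in \cite{BBN}. The function $\alpha$ is continuous. If $u$ is the restriction to $[0,T]$ of an admissible $x$, summation over the periods gives
\begin{equation}\label{Eq:red}
\JJ_a(x)=\int_0^T\big[F(t,u,u')-\alpha\cdot u'\big]\,dt .
\end{equation}
By (c$_\gamma$), for a.e. $t$ the first series in \eqref{Eq:avg} converges locally uniformly in $(x,y)$. Hence $F$ is a Carath\'eodory function, $F\ge e^{-rT}\rho$ and, outside a null set of times which we disregard,
\begin{equation}\label{Eq:Fbound}
\sup_{t}\sup_{|y|\le R}\|F(t,\cdot,y)\|_{\Lambda^\gamma(B_R)}<+\infty\quad\mbox{for every }R.
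\end{equation}

We shall use the moduli
\[
\omega_R(t,\delta):=\sup\{|F(t,x,y)-F(t,\tilde x,y)|:\ x,\tilde x,y\in B_R,\ |x-\tilde x|\le\delta\}.
\]
They are bounded and measurable in $t$. In $\delta$ they are nondecreasing and subadditive, and they tend to $0$ with $\delta$. We put $\theta(\ell):=\ell^\gamma$ if $\gamma>0$, and
\[
\theta(\ell):=\ell+\sum_{R=1}^{+\infty}2^{-R}\,\frac{\int_0^T\omega_R(t,\ell)\,dt}{1+\int_0^T\omega_R(t,2R)\,dt}\qquad\mbox{if }\gamma=0 .
\]
In all cases $\theta(\ell)\to0$ as $\ell\to0$. When $\gamma\le1$ we have
\begin{equation}\label{Eq:theta}
\int_0^T\omega_R(t,\ell)\,dt\le C_R\,\theta(\ell).
\end{equation}

A \emph{generalized curve} is a measurable family $\nu=(\nu_t)_{t\in[0,T]}$ of probability measures on $\R^n$ such that $\int_0^T\!\int|y|\,d\nu_t\,dt<+\infty$ and $\int_0^T\!\int y\,d\nu_t\,dt=0$. Families which agree a.e. are identified. We say that $\nu$ is \emph{ordinary} if $\nu_t$ is a Dirac mass for a.e. $t$. The trajectory of $\nu$ is $u_\nu(t):=\eta+\int_0^t\!\int y\,d\nu_\tau\,d\tau$. For $\alpha\in C^0([0,T];\R^n)$, its cost is
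\[
\Phi_\alpha(\nu):=\int_0^T\!\!\int\big[F(t,u_\nu(t),y)-\alpha(t)\cdot y\big]\,d\nu_t(y)\,dt .
\]
Let $m(\alpha):=\inf\Phi_\alpha$, and let $\MM(\alpha)$ be the set of minimizers. The function $m$ is finite, by (b) and \eqref{Eq:Fbound}. As an infimum of continuous affine functions, it is concave and upper semicontinuous.

\begin{proposition}\label{pro:relax}
The set $\MM(\alpha)$ is not empty. If $\alpha$ is given by \eqref{Eq:avg} and $\MM(\alpha)$ consists of a single ordinary curve, then Problem \eqref{Eq:P} is well posed.
\end{proposition}

\begin{proof}
If $\Phi_\alpha(\nu^k)$ is bounded above, then (b) shows that $\int_0^T\!\int_{|y|>S}|y|\,d\nu^k_t\,dt\to0$ as $S\to+\infty$, uniformly in $k$. Under this condition, the compactness and semicontinuity theorem for Young measures \cite{Ba} gives a subsequence and a generalized curve $\nu$ with the following properties: $dt\otimes\nu_t^k\to dt\otimes\nu_t$ narrowly, $u_{\nu^k}'\to u_\nu'$ weakly in $L^1$, $u_{\nu^k}\to u_\nu$ uniformly, and $\Phi_\alpha(\nu)\le\liminf\Phi_\alpha(\nu^k)$. The first assertion follows.

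Suppose that $\MM(\alpha)=\{(\delta_{u'(t)})_t\}$. By \eqref{Eq:red}, the periodic extension of $u$ is the only solution of \eqref{Eq:P}. For a minimizing sequence $(x_k)$, the only possible narrow limit of $(\delta_{x_k'(t)})_t$ is $(\delta_{u'(t)})_t$. Thus $x_k'\to u'$ in measure on $[0,T]$, and then in $L^1$ by uniform integrability.
\end{proof}

Finally, let $\DD_N$ be the subdivision of $[0,T]$ into $N$ intervals of length $\ell=T/N$. We fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$, and we put $\psi:=\chi'$. For $I=[\tau,\tau+\ell]$ we write $\chi_I(t):=\chi((t-\tau)/\ell)$ and $\psi_I(t):=\psi((t-\tau)/\ell)$.

\section{Variations of a relaxed solution}

\subsection{Removal of the large velocities}

Since $F$ has no upper growth bound, a displacement of the trajectory may have infinite cost. We avoid this by first making the velocities bounded.

\begin{lemma}\label{lem:trunc}
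Let $\nu\in\MM(\alpha)$, $u:=u_\nu$ and $A\ge1$. For every large enough $S$ the following holds, with $R:=S+\|u\|_\infty+2AT$. Let $J\subset[0,T]$ be an interval such that
\begin{equation}\label{Eq:A}
\int_J\int|y|\,d\nu_t\,dt\le A|J|,
\end{equation}
and let $D:=\int_J\int_{|y|>S}|y|\,d\nu_t\,dt$. Then there is a generalized curve $\hat\nu$, equal to $\nu$ outside $J$, such that
\begin{itemize}
\item[(i)] for a.e. $t\in J$, $\hat\nu_t$ is carried by $B_S$ and $\hat\nu_t\ge\frac12\nu_t|_{B_S}$;
\item[(ii)] $\|u_{\hat\nu}-u\|_\infty\le2D$;
\item[(iii)] $\Phi_\alpha(\hat\nu)\le m(\alpha)-D+\int_J\omega_R(t,2D)\,dt$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $G(t,y):=F(t,u(t),y)-\alpha(t)\cdot y$, and let $K$ bound $|G|$ for $|y|\le6A$. Take $S\ge6A$ so large that $G(t,y)\ge(2K+1)|y|$ for $|y|>S$. If $D=0$ we take $\hat\nu=\nu$. Otherwise we set
\[
q:=\int_J\int_{|y|>S}y\,d\nu_t\,dt,\qquad \mu:=\int_J\nu_t(B_{2A})\,dt,\qquad\lambda:=\frac{D}{2A|J|},\qquad v:=\frac{q}{\lambda\mu}.
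\]
By \eqref{Eq:A}, $\mu\ge|J|/2$ and $\lambda\le1/2$. Since $|q|\le D$, we get $|v|\le4A$.

For $t\in J$, we obtain $\hat\nu_t$ from $\nu_t$ by two operations. We move to the origin all the mass lying outside $B_S$, and we translate the part $\lambda\nu_t|_{B_{2A}}$ by $v$. The integral of the velocity changes by $-q+\lambda\mu v=0$, so $\hat\nu$ is a generalized curve and $u_{\hat\nu}=u$ outside $J$. Assertion (i) is clear, and (ii) follows from $\int|u_{\hat\nu}'-u'|\le D+\lambda\mu|v|\le2D$. Moreover,
\[
\int_J\int G\,d(\hat\nu_t-\nu_t)\,dt\le-(2K+1)D+\frac{KD}{S}+2K\lambda|J|\le-D .
\]
Replacing $u$ by $u_{\hat\nu}$ in $F$ costs at most $\int_J\omega_R(t,2D)\,dt$, which gives (iii).
\end{proof}

\subsection{A second-order estimate}

Let $w$ be a bounded measurable function with values in $\R^n$. A \emph{control} is a measurable function $\varphi:[0,T]\to[-1,1]$, and we write $h_\varphi(t):=\int_0^t\varphi w$. We say that $\varphi$ is \emph{closed in} an interval $J$ if it vanishes outside $J$ and $\int_J\varphi w=0$.

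\begin{lemma}\label{lem:goh}
Let $1<\gamma\le2$ and $C_0\ge0$. Let $I_0\subset[0,T]$ be a compact interval and let $w,b\in L^\infty(I_0;\R^n)$, with $w$ not a.e. zero. Assume that
\[
Q(\varphi):=\int_{I_0}\big(\varphi\,b\cdot h_\varphi+C_0|h_\varphi|^\gamma\big)\,dt\ge0
\]
for every control closed in $I_0$. Then there are a compact interval $I_1\subset I_0$, on which $w$ is not a.e. zero, and a constant $C$ with the following property. If $\ell$ is small enough, the $J_k$ are nonoverlapping subintervals of $I_1$ of length at most $\ell$, and $\varphi_k$ is a control closed in $J_k$, then
\[
\sum_kQ(\varphi_k)\le C\ell^\gamma .
\]
\end{lemma}

\begin{proof}
We shall approximate $b$ by $Pw$, where $P(t)$ is a symmetric matrix whose variation is controlled.

\medskip
{\bf Step 1: a value function.} For an interval $I\subset I_0$, consider the vector space $X(I):=\{\int_I\varphi w:\varphi\in L^\infty(I;\R)\}$. It increases with $I$, and it contains $w(t)$ for a.e. $t\in I$. Choose a compact interval $I'$ for which $X:=X(I')$ has the least positive dimension, say $d$. Then $X(I)=X$ for every interval $I\subset I'$ on which $w$ is not a.e. zero. Split $I'$ into three consecutive intervals of this kind, $I_-=[t_-,t_0]$, $I_1=[t_0,t_1]$ and $I_+$. From now on all controls vanish outside $I'$. We may thus replace $b$ by its orthogonal projection on $X$, and we identify $X$ with $\R^d$.

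Since $X(I_\pm)=X$, there is $\delta\in(0,1]$ such that each $z\in X$ with $|z|\le\delta$ can be written $z=\int\varphi_z^\pm w$, with a control $\varphi_z^\pm$ supported in $I_\pm$ and $|\varphi_z^\pm|\le C|z|$. For $t\in I_1$ and $|z|\le\delta$, define
\[
U(t,z):=\inf\int_{t_-}^t\big(\varphi\,b\cdot h_\varphi+C_0|h_\varphi|^\gamma\big)\,d\tau,
\]
the infimum being taken over the controls supported in $[t_-,t]$ with $h_\varphi(t)=z$. Controls form a weak-$*$ compact set, and their weak-$*$ convergence implies uniform convergence of $h_\varphi$. Hence $U$ is lower semicontinuous, and in particular Borel. We claim that
\begin{equation}\label{Eq:U}
|U(t,z)|\le C|z|^\gamma .
\end{equation}
The control $\varphi_z^-$ costs at most $C(|z|^2+|z|^\gamma)\le C|z|^\gamma$, which gives the upper bound. If $\varphi$ is any competitor for $U(t,z)$, then $\varphi-\varphi_z^+$ is closed in $I_0$, and its cost after time $t$ is at most $C|z|^\gamma$. So $Q\ge0$ gives the lower bound.

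\medskip
{\bf Step 2: dynamic programming.} Let $\bar w(t):=\int_{t_0}^tw$ and $\lambda\in\{-1,0,1\}$. For $z\in X$, put $z(t):=z+\lambda\bar w(t)$. A competitor can be prolonged by the constant control $\lambda$. Therefore
\begin{equation}\label{Eq:mono}
t\mapsto U(t,z(t))-\int_{t_0}^t\big(\lambda\,b(\tau)\cdot z(\tau)+C_0|z(\tau)|^\gamma\big)\,d\tau
\end{equation}
is nonincreasing on every subinterval of $I_1$ where $|z(t)|<\delta$.

Let $\Omega:=(t_0,t_1)\times\{|z|<\delta\}$ and $0\le\phi\in C_c^\infty(\Omega)$. We test this monotonicity with the Lipschitz function $t\mapsto\phi(t,z(t))$, integrate in $z$, and translate the variable $z$ at fixed $t$. This yields
\[
-\iint_\Omega U\,(\partial_t\phi+\lambda\,w\cdot\nabla_z\phi)\le\iint_\Omega(\lambda\,b\cdot z+C_0|z|^\gamma)\,\phi .
\]
In other words, the distributions
\[
\mu:=C_0|z|^\gamma-\partial_tU,\qquad\Theta:=\operatorname{div}_z(Uw)-b\cdot z
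\]
satisfy $\lambda\Theta\le\mu$ in $\Omega$ for $\lambda=-1,0,1$. So $\mu$ is a nonnegative measure, and $\Theta$ is a measure with $|\Theta|\le\mu$. From \eqref{Eq:U} and \eqref{Eq:mono} with $\lambda=0$ we also obtain, for $|z|<\delta$ and $\ell<\delta/2$,
\begin{equation}\label{Eq:mu}
\operatorname{Var}(U(\cdot,z);I_1)\le C|z|^\gamma,\qquad\mu\big((t_0,t_1)\times B_\ell\big)\le C\ell^{\gamma+d}.
\end{equation}

\medskip
{\bf Step 3: the matrix $P$.} Take $\zeta\in C_c^\infty(X)$ supported in $B_\ell$, with $\int\zeta=1$, $|\nabla\zeta|\le C\ell^{-d-1}$ and $|D^2\zeta|\le C\ell^{-d-2}$. The matrix
\[
P(t):=\int U(t,z)\,D^2\zeta(z)\,dz
\]
is symmetric. For $\vartheta\in C_c^\infty((t_0,t_1);X)$ we have
\[
\langle\Theta,\vartheta(t)\cdot\nabla\zeta(z)\rangle=\int_{I_1}\vartheta\cdot(b-Pw)\,dt .
\]
Together with $|\Theta|\le\mu$ and \eqref{Eq:mu}, these formulas give
\begin{equation}\label{Eq:Pest}
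\operatorname{Var}(P;I_1)\le C\ell^{\gamma-2},\qquad\int_{I_1}|b-Pw|\,dt\le C\ell^{\gamma-1}.
\end{equation}

Now fix $\tau_k\in J_k$ and write $h=h_{\varphi_k}$. Then $h'=\varphi_kw$, $|h|\le C\ell$, and $h$ vanishes outside the interior of $J_k$. On $J_k$ we have
\[
\varphi_k\,b\cdot h=\varphi_k(b-Pw)\cdot h+\big(P-P(\tau_k)\big)h'\cdot h+\tfrac12\big(P(\tau_k)h\cdot h\big)' .
\]
The last term has zero integral, so
\[
Q(\varphi_k)\le C\ell\int_{J_k}|b-Pw|\,dt+C\ell^2\operatorname{Var}(P;J_k)+C\ell^\gamma|J_k| .
\]
It remains to sum over $k$ and to use \eqref{Eq:Pest}.
\end{proof}

\subsection{Variations of small cost}

\begin{proposition}\label{pro:soft}
Assume that $\nu\in\MM(\alpha)$ is not ordinary. Then there are an index $i$ and constants $c_1,C_1>0$ with the following property. For every large $N$, with $\ell=T/N$, at least $c_1N$ intervals $I\in\DD_N$ admit a generalized curve $\nu^I$ such that
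\begin{equation}\label{Eq:soft}
\Phi_\alpha(\nu^I)\le m(\alpha)+C_1\ell\,\theta(\ell),\qquad\Big|\int\psi_I\,(u_{\nu^I}^i-u_\nu^i)'\,dt\Big|\ge c_1\ell .
\end{equation}
\end{proposition}

\begin{proof}
Write $u=u_\nu$. Given $i$ and $R_0$, let $\bar y(t)$ be the mean of $y^i$ for the measure $\nu_t|_{B_{R_0}}$, with $\bar y(t)=0$ if this measure vanishes. Put $v(t):=\int_{B_{R_0}}(y^i-\bar y(t))^2\,d\nu_t$. As $\nu$ is not ordinary, we can choose $i$, $R_0$ and $\kappa>0$ so that $E:=\{v\ge2R_0\kappa\}$ has positive measure. Define
\[
g_t(y):=\kappa\,\frac{y^i-\bar y(t)}{v(t)}\quad\mbox{if }t\in E\mbox{ and }y\in B_{R_0},\qquad g_t(y):=0\quad\mbox{otherwise},
\]
and $w(t):=\int y\,g_t(y)\,d\nu_t$. Then
\[
|g_t|\le1,\qquad\int g_t\,d\nu_t=0,\qquad|w|\le R_0,\qquad w^i=\kappa1_E,\qquad w=0\mbox{ outside }E.
\]

We group the intervals of $\DD_N$ into \emph{blocks} of $n+1$ consecutive intervals, ignoring at most $n$ intervals at the right end. A block $J$ is \emph{good} if $|J\setminus E|\le\ell\|\psi\|_1/(2\|\psi\|_\infty)$. By the Lebesgue density theorem, almost every point of $E$ lies in a good block for all large $N$.

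Let $J$ be a good block. For $\varphi=\sum_{I\subset J}c_I\operatorname{sign}\psi_I$, the condition $\int\varphi w=0$ is a system of $n$ linear equations in $n+1$ unknowns. Take a nonzero solution and divide it by a coefficient of largest modulus. We obtain a control $\varphi_J$ closed in $J$, and an interval $I=I(J)\subset J$ with $c_I=1$. For this interval,
\begin{equation}\label{Eq:corr}
\int\psi_I\,\varphi_J\,w^i\,dt=\kappa\int_{I\cap E}|\psi_I|\,dt\ge\tfrac12\kappa\|\psi\|_1\,\ell .
\end{equation}

We claim that, for large $N$, there is a family of at least $cN$ good blocks $J$, each with two generalized curves $\nu^\pm$ satisfying $u_{\nu^+}-u_{\nu^-}=h_{\varphi_J}$, such that
\begin{equation}\label{Eq:sum}
\sum_J\Delta_J\le C\theta(\ell),\qquad\mbox{where }\Delta_J:=\Phi_\alpha(\nu^+)+\Phi_\alpha(\nu^-)-2m(\alpha).
\end{equation}
This claim implies the proposition. Indeed, $0\le\Phi_\alpha(\nu^\pm)-m(\alpha)\le\Delta_J$ by the definition of $m$. By \eqref{Eq:sum}, at least half of these blocks satisfy $\Delta_J\le C\ell\,\theta(\ell)$. For each of them, \eqref{Eq:corr} shows that one of the curves $\nu^\pm$ satisfies \eqref{Eq:soft} on $I(J)$.

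\medskip
{\bf The case $\gamma\le1$.} For large $N$, the good blocks have total length at least $|E|/2$. Choose $A\ge1$, independent of $N$, so large that the blocks violating \eqref{Eq:A} have total length at most $|E|/4$, and discard those blocks. Apply Lemma \ref{lem:trunc}, with a fixed $S\ge R_0$, to each remaining good block, and put
\[
\nu_t^\pm:=\hat\nu_t\pm\tfrac12\varphi_J(t)\,g_t\,\nu_t .
\]
By assertion (i) of that lemma, these are probability measures, carried by $B_S$ for a.e. $t\in J$. Their trajectories are $u_{\hat\nu}\pm\frac12h_{\varphi_J}$. If the state were frozen at $u_{\hat\nu}$, the two costs would add up to $2\Phi_\alpha(\hat\nu)$. Hence, with $R':=R+R_0T$,
\[
\Delta_J\le2\int_J\omega_R(t,2A|J|)\,dt+2\int_J\omega_{R'}(t,R_0|J|)\,dt\le C\int_J\omega_{R'}(t,\ell)\,dt .
\]
Now \eqref{Eq:sum} follows from \eqref{Eq:theta}.

\medskip
{\bf The case $\gamma>1$.} Let $t_*\in(0,T)$ be a density point of $E$ and a Lebesgue point of $t\mapsto\int|y|\,d\nu_t$. For some $A$, all small intervals $I_0$ centered at $t_*$ satisfy \eqref{Eq:A}. Fix $S$ and $R$ as in Lemma \ref{lem:trunc}. By \eqref{Eq:Fbound}, $\omega_R(t,\delta)\le C\delta$, so assertion (iii) gives $D\le2C|I_0|D$. We can therefore fix a small compact interval $I_0$ for which $D=0$. Then $\nu_t$ is carried by $B_S$ for a.e. $t\in I_0$, and $|E\cap I_0|>0$.

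For a control $\varphi$ closed in $I_0$, the generalized curves $(1\pm\varphi g)\nu$ have trajectories $u\pm h_\varphi$. By \eqref{Eq:Fbound}, uniformly for $|y|\le S$,
\[
F(t,u\pm h_\varphi,y)=F(t,u,y)\pm D_xF(t,u,y)\cdot h_\varphi+O(|h_\varphi|^\gamma).
\]
We integrate these expansions against $(1\pm\varphi g_t)\nu_t$ and add them. The result is
\[
0\le\Phi_\alpha\big((1+\varphi g)\nu\big)+\Phi_\alpha\big((1-\varphi g)\nu\big)-2m(\alpha)\le2Q(\varphi),
\]
where $Q$ is the functional of Lemma \ref{lem:goh} with $b(t):=\int D_xF(t,u(t),y)\,g_t(y)\,d\nu_t$ and a constant $C_0$ independent of $\varphi$. The lemma applies, and it provides an interval $I_1$ with $|E\cap I_1|>0$. For large $N$, at least $cN$ good blocks lie in $I_1$. For these blocks we take $\nu^\pm:=(1\pm\frac12\varphi_Jg)\nu$. Then
\[
\sum_J\Delta_J\le2\sum_JQ(\varphi_J/2)\le C\big((n+1)\ell\big)^\gamma,
\]
which is \eqref{Eq:sum}.
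\end{proof}

\section{Existence results for Problem \eqref{Eq:P}}

We first isolate the property of the perturbation which is needed. It concerns a random element $\alpha$ of $C^0([0,T];\R^n)$.

\medskip
(R) There are an everywhere positive probability density $p$ on $\R$, a constant $c_0>0$ and an infinite set $\mathcal N$ of positive integers such that, for all $N\in\mathcal N$, $I\in\DD_N$ and $1\le i\le n$, one can write
\[
\alpha=\tilde\alpha+\sigma\,\xi\,\psi_Ie_i ,
\]
where $\sigma=\sigma_{I,i}\ge c_0\theta(T/N)$ is a constant, and $\xi$ is a random variable with density $p$, independent of $\tilde\alpha$. Both $\xi$ and $\tilde\alpha$ may depend on $(I,i)$.

\begin{lemma}\label{lem:noise}
If {\rm(R)} holds, then $\MM(\alpha)$ almost surely consists of a single ordinary curve.
\end{lemma}

\begin{proof}
In this proof $N$ ranges over $\mathcal N$. Define Borel functions on $C^0([0,T];\R^n)$ by
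\[
Y_{I,i}(\alpha):=\lim_{\lambda\to0^+}\frac{m(\alpha)-m(\alpha+\lambda\psi_Ie_i)}{\lambda\ell}.
\]
A concave function on $\R$ is differentiable outside a countable set. By (R) and Fubini's theorem, it is therefore almost sure that all the functions $\lambda\mapsto m(\alpha+\lambda\psi_Ie_i)$ are differentiable at $0$. Consider such an $\alpha$. For $\nu\in\MM(\alpha)$ and $\lambda\in\R$ we have $m(\alpha+\lambda\psi_Ie_i)\le m(\alpha)-\lambda\int\psi_I(u_\nu^i)'$. Consequently
\begin{equation}\label{Eq:Y}
\ell\,Y_{I,i}(\alpha)=\int\psi_I\,(u_\nu^i)'\,dt=-\frac1\ell\int\chi_I\,u_\nu^i\,dt .
\end{equation}
Letting $N\to+\infty$, we see that all the elements of $\MM(\alpha)$ have the same trajectory $u$. It thus suffices to prove that they are ordinary.

Let $(u')_I$ be the mean of $u'$ on $I$. Since $\int\psi_I=0$ and $u'\in L^1$, formula \eqref{Eq:Y} also gives
\begin{equation}\label{Eq:Ysmall}
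\frac1N\sum_{I\in\DD_N}|Y_{I,i}(\alpha)|\le\frac{\|\psi\|_\infty}{T}\sum_{I\in\DD_N}\int_I|u'-(u')_I|\,dt\longrightarrow0 .
\end{equation}

For an index $i$ and a positive integer $K$, set
\[
Z_N^{i,K}:=\frac1N\sum_{I\in\DD_N}\sum_\pm\min\big\{1,\,|Y_{I,i}(\alpha\pm K\sigma_{I,i}\psi_Ie_i)|\big\}.
\]
Let $\delta>0$. As $p$ is positive, there is $C_\delta$ such that $\int_\R(p(z\mp K)-C_\delta p(z))^+dz\le\delta$. The shift appearing in each term of $Z_N^{i,K}$ replaces $\xi$ by $\xi\pm K$. Conditioning on $\tilde\alpha$ term by term, we get
\[
\E\,Z_N^{i,K}\le2\delta+2C_\delta\,\E\Big[\frac1N\sum_{I\in\DD_N}\min\{1,|Y_{I,i}(\alpha)|\}\Big].
\]
The last expectation tends to $0$, by \eqref{Eq:Ysmall} and dominated convergence. As $\delta$ is arbitrary, $\E\,Z_N^{i,K}\to0$. By Fatou's lemma, almost surely,
\begin{equation}\label{Eq:Z}
\liminf_NZ_N^{i,K}=0\quad\mbox{for all }i\mbox{ and }K.
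\end{equation}

Now suppose that $\alpha$ satisfies \eqref{Eq:Y}--\eqref{Eq:Z} and that some $\nu\in\MM(\alpha)$ is not ordinary. Take $i,c_1,C_1$ from Proposition \ref{pro:soft}, and an integer $K\ge2C_1/(c_0c_1)$. Let $I$ be one of the intervals given by that proposition. Put $\lambda=\pm K\sigma_{I,i}$, with the sign of the integral in \eqref{Eq:soft}. Using $\nu^I$ as a competitor, we find
\[
m(\alpha+\lambda\psi_Ie_i)\le m(\alpha)+C_1\ell\,\theta(\ell)-\lambda\ell\,Y_{I,i}(\alpha)-c_1|\lambda|\ell .
\]
On the other hand, concavity gives
\[
m(\alpha)\le m(\alpha+\lambda\psi_Ie_i)+\lambda\ell\,Y_{I,i}(\alpha+\lambda\psi_Ie_i).
\]
Adding the two inequalities, we obtain
\[
|Y_{I,i}(\alpha+\lambda\psi_Ie_i)-Y_{I,i}(\alpha)|\ge c_1-\frac{C_1\theta(\ell)}{K\sigma_{I,i}}\ge\frac{c_1}2 .
\]
This holds for at least $c_1N$ intervals, for every large $N$. By \eqref{Eq:Ysmall}, only $o(N)$ intervals satisfy $|Y_{I,i}(\alpha)|>c_1/4$. Hence $\liminf_NZ_N^{i,K}>0$, in contradiction with \eqref{Eq:Z}.
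\end{proof}

For $H>0$, let $k_H\in L^2(\R)$ have Fourier transform $\lambda\mapsto(r^2+\lambda^2)^{-H/2-1/4}$. Let $\mathsf W$ be a two-sided Brownian motion in $\R^n$. The \emph{Mat\'ern process of index $H$} is the continuous version of the stationary Gaussian process
\[
a^H(t):=\int_\R k_H(t-\tau)\,d\mathsf W_\tau .
\]
For $H=1/2$ it is an Ornstein--Uhlenbeck process. Kolmogorov's criterion gives $\E\|a^H\|_{\Lambda^s([0,T])}<+\infty$ for $s<H$. By stationarity, $a^H$ is almost surely an allowed perturbation, and its average \eqref{Eq:avg} belongs to $\Lambda^s([0,T])$ for every $s<H$.

Our main result is the following.

\begin{theorem}\label{th:gauss}
Let $0<H\le\gamma\le2$, and let $L$ satisfy {\rm(a)}, {\rm(b)} and {\rm(c$_\gamma$)}. Let $a_0\in\Lambda^0(\R_+;\R^n)$ and $\ve>0$. Then Problem \eqref{Eq:P} with $a=a_0+\ve a^H$ is almost surely well posed.
\end{theorem}

\begin{proof}
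By Proposition \ref{pro:relax} and Lemma \ref{lem:noise}, it is enough to check (R) for the average $\alpha$ of $a$. Let $\phi\in C_c^\infty(0,T)$ be nonzero. By Fourier transform, $e^{rt}\phi=k_H*q$ for a real function $q\in L^2(\R)$ with
\[
\|q\|_2\le C\|e^{rt}\phi\|_{W^{H+1/2,2}(\R)} .
\]
The variable $\xi:=\|q\|_2^{-1}\int q\,d\mathsf W^i$ is standard normal, and $\E[\xi\,a^H(t)]=\|q\|_2^{-1}e^{rt}\phi(t)e_i$. The process $a^H-\|q\|_2^{-1}\xi e^{rt}\phi\,e_i$ is jointly Gaussian with $\xi$ and uncorrelated with it, hence independent of it. The average \eqref{Eq:avg} of $e^{rt}\phi$ is $\phi$. Therefore
\begin{equation}\label{Eq:split}
\alpha=\tilde\alpha+\frac{\ve}{\|q\|_2}\,\xi\,\phi\,e_i,\qquad\mbox{with $\tilde\alpha$ independent of $\xi$}.
\end{equation}
Take $\phi=\psi_I$, where $|I|=\ell\le1$. We have $\|e^{rt}\psi_I\|_{W^{j,2}}\le C_j\ell^{1/2-j}$ for integers $j\ge0$, and by interpolation for all real $j\ge0$. Thus $\|q\|_2\le C\ell^{-H}$, and $\sigma_{I,i}=\ve/\|q\|_2\ge c\,\ell^H\ge c\,\ell^\gamma$.
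\end{proof}

The next result does not refer to a particular process. It includes the Lagrangians which are merely continuous in the state.

\begin{theorem}\label{th:prev}
Let $0\le s<\gamma\le2$ or $s=\gamma=0$, and let $L$ satisfy {\rm(a)}, {\rm(b)} and {\rm(c$_\gamma$)}. Then the set of $a\in\Lambda^s(\R_+;\R^n)$ for which Problem \eqref{Eq:P} is well posed is prevalent, and it is a dense $G_\delta$ set.
\end{theorem}

\begin{proof}
Let $O_k$ be the set of $a$ for which, for some $\delta>0$, the set $\{x:\JJ_a(x)\le\inf\JJ_a+\delta\}$ has diameter less than $1/k$ in $W^{1,1}(0,T;\R^n)$. When $a$ and $\delta$ stay bounded, these sets lie in a fixed ball of $W^{1,1}$, by (b). On that ball, replacing $a$ by $\tilde a$ changes the cost by at most $C\|a-\tilde a\|_\infty$. Hence $O_k$ is open. By completeness and Fatou's lemma, the problem is well posed exactly when $a\in\bigcap_kO_k$. It remains to prove prevalence, which implies density.

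Since $\theta(\ell)\ell^{-s}\to0$, we can choose increasing integers $N_j$, $j\geq1$, such that $\ell_j:=T/N_j\le1$ and $\theta(\ell_j)\ell_j^{-s}\le2^{-j}$. Choose an everywhere positive density $p$ with $\int_{|z|>j}p\le2^{-j}/N_j$ for all $j$. Let the $\xi_{I,i}$ be independent variables with density $p$, and set
\[
a_*(t):=e^{rt}\sum_{j\ge1}\theta(\ell_j)\sum_{I\in\DD_{N_j}}\sum_{i=1}^n\xi_{I,i}\,\psi_I(t)\,e_i .
\]
By the Borel--Cantelli lemma, almost surely all the variables of level $j$ are bounded by $j$ for large $j$. The functions $\psi_I$ of one level have disjoint supports in $(0,T)$. So the $j$th term has $\Lambda^s$ norm at most $Cj\,\theta(\ell_j)\ell_j^{-s}\le Cj2^{-j}$ for large $j$. The series converges almost surely in a separable closed subspace of $\Lambda^s$, and the law of $a_*$ is therefore tight.

For every $a_0\in\Lambda^s$, the average of $a_0+a_*$ satisfies (R) with $\mathcal N=\{N_j\}$ and $c_0=1$. By Lemma \ref{lem:noise} and Proposition \ref{pro:relax}, $a_0+a_*\in\bigcap_kO_k$ almost surely. Restricting the law of $a_*$ to a compact set of positive measure and normalizing, we conclude that the complement of $\bigcap_kO_k$ is shy.
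\end{proof}

{\bf Remarks.}
\begin{itemize}
\item The perturbation may be placed on the state. If $H>1$, the process $f:=ra^H-(a^H)'$ has the law of $a^{H-1}$, as one sees from its spectral density, and
\[
\int_0^{+\infty}e^{-rt}a^H\cdot x'\,dt=\int_0^{+\infty}e^{-rt}f\cdot x\,dt-a^H(0)\cdot\eta .
\]
For instance, under (c$_{3/2}$), an arbitrarily small Ornstein--Uhlenbeck price on the state almost surely makes the minimization of \eqref{Eq:Model} well posed.
\item If $L(t,x,y)\ge c|y|^q$ with $q>1$, the solution belongs to $W^{1,q}(0,T;\R^n)$, because its cost is finite. Convexity is thus removed, in the same sense, from \cite[Theorem 4.3]{BBN}.
\item The exceptional set of perturbations may depend on $L$, $r$, $T$ and $\eta$.
\end{itemize}

\section{Optimality of the exponents}

We take $\eta=0$ and $n=1$. The examples extend to any dimension by adding $\sum_{i\ge2}|y^i|^2$ to the Lagrangian, since the coordinates then decouple. For integers $M\ge1$, we set
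\[
L_M(x,y):=\begin{cases}(y^2-1)^2+M(|x|^\gamma+x^2)&\mbox{if }0<\gamma\le1,\\ (y^2-M^2)^2+V(x)&\mbox{if }1<\gamma\le2,\end{cases}
\]
where $V$ is a convex function that we now define, together with a function $Z$ and a set $\Gamma\subset\R$.

If $\gamma=2$, we take $V(x):=x^2/2$, $Z(p):=p$ and $\Gamma:=\R$. If $1<\gamma<2$, we put $\beta:=\gamma-1$ and
\[
Z(p):=\sum_{j=0}^{+\infty}2^{-j/\beta}\lfloor2^jp\rfloor,\qquad V'(x):=\sup\{p:Z(p)\le x\},\qquad V(0):=0 .
\]
The function $Z$ is strictly increasing, tends to $\pm\infty$ at $\pm\infty$, and satisfies $Z(q)-Z(p)\ge2^{-j/\beta}$ whenever $q-p\ge2^{-j}$. It follows that $|V'(x)-V'(\tilde x)|\le2^{-j}$ whenever $|x-\tilde x|<2^{-j/\beta}$. So $V'$ is nondecreasing and locally $\beta$-H\"older. Also $V'(Z(p))=p$, and in particular $V'(0)=0$ and $V\ge0$. In all cases, therefore, $L_M$ satisfies (a), (b) and (c$_\gamma$).

Still for $1<\gamma<2$, let $d_j(p):=\operatorname{dist}(2^jp,\Z)$. Let $\Gamma$ be the set of non-dyadic $p$ such that $d_j(p)\ge j^{-2}$ for all large $j$. It is a Borel set with null complement, by the Borel--Cantelli lemma. If $p\in\Gamma$ and $\lfloor2^jq\rfloor\ne\lfloor2^jp\rfloor$, then $2^j|q-p|\ge d_j(p)$, and so, for $\kappa\ge1$,
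\[
\big|\lfloor2^jq\rfloor-\lfloor2^jp\rfloor\big|\le2^j|q-p|+1\le2\big(2^j|q-p|/d_j(p)\big)^\kappa .
\]
Summing over $j$, we obtain
\begin{equation}\label{Eq:flat}
|Z(q)-Z(p)|\le C(p,\kappa)\,|q-p|^\kappa\qquad(p\in\Gamma,\ q\in\R,\ 1\le\kappa<1/\beta).
\end{equation}
In particular $Z$ is continuous at each point of $\Gamma$. Thus, for $1<\gamma\le2$ and $p\in\Gamma$, the point $Z(p)$ is the only minimizer of $x\mapsto V(x)-px$.

\begin{lemma}\label{lem:non}
Let $0<\gamma\le2$ and $s>\gamma$, and assume that the average $\alpha$ of $a$ belongs to $\Lambda^s([0,T])$. If $\gamma>1$, assume also that $f:=-\alpha'/\varrho$ satisfies $f(t)\in\Gamma$ for a.e. $t$. Then, for all large $M$, Problem \eqref{Eq:P} with $L=L_M$ has no solution.
\end{lemma}

\begin{proof}
We use \eqref{Eq:red}, in which $F=\varrho L_M$ and $u(0)=u(T)=0$, and we write $\JJ_a(u)$ for the cost.

\medskip
{\bf The case $\gamma\le1$.} Extend $\alpha$ by a constant to the right of $T$. Put $\alpha_z(t):=z^{-1}\int_t^{t+z}\alpha$ for $z>0$, and $\alpha_0:=\alpha$. Then $|\alpha_z-\alpha|\le Cz^\gamma$ and $|\partial_t\alpha_z|\le Cz^{\gamma-1}$. The function $G(t,x):=\int_0^x\alpha_{|z|}(t)\,dz$ is of class $C^1$, with $|\partial_tG|\le C|x|^\gamma$ and $|\partial_xG-\alpha|\le C|x|^\gamma$. Since $t\mapsto G(t,u(t))$ vanishes at $0$ and $T$, integration of its derivative gives
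\[
\Big|\int_0^T\alpha u'\,dt\Big|\le C\int_0^T|u|^\gamma(1+|u'|)\,dt .
\]
We have $1+|y|\le2+|y^2-1|$ and $|x|^{2\gamma}\le|x|^\gamma+x^2$. By Young's inequality, the right-hand side is at most
\[
\frac12\int_0^T\varrho\,(u'^2-1)^2\,dt+C\int_0^T\varrho\,(|u|^\gamma+u^2)\,dt .
\]
For large $M$ we deduce that $\JJ_a(u)\ge\frac12\int\varrho L_M(u,u')\,dt>0$ for every $u$. Sawtooth functions with slopes $\pm1$ which tend uniformly to $0$ have costs tending to $0$. The infimum is therefore $0$, and it is not attained.

\medskip
{\bf The case $\gamma>1$.} After an integration by parts,
\[
\JJ_a(u)=\int_0^T\varrho\,\big[(u'^2-M^2)^2+V(u)-fu\big]\,dt .
\]
Let $\JJ^*\le\JJ_a$ be obtained by replacing the first term by $0$ where $|u'|<M$. Then $\JJ^*(v)\ge\inf\JJ_a$ for every admissible $v$. Indeed, on the set $\{|v'|<M\}$ we can replace $v'$ by a function with values $\pm M$ which has the same integral on each cell of a fine subdivision. The resulting functions converge uniformly to $v$, and their costs converge to $\JJ^*(v)$.

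Put $z:=Z\circ f$. For a.e. $t_0$ there is a constant $C(t_0)$ such that $|z(t)-z(t_0)|\le C(t_0)|t-t_0|$ on $[0,T]$. This is clear if $\gamma=2$, since $f$ is then Lipschitz. If $\gamma<2$, we may suppose $s<2$, and we apply \eqref{Eq:flat} with $p=f(t_0)$ and $\kappa=1/(s-1)$. Hence, for all large $M$, the points $t_0\in(0,T)$ such that
\[
|z(t)-z(t_0)|\le\tfrac M2|t-t_0|\ \mbox{ on }[0,T],\qquad|z(t_0)|\le\tfrac M2\min(t_0,T-t_0)
\]
form a set $E$ which is not null.

Suppose that $u$ is a solution, and fix $t_0\in E$. Let $v(t)$ be the point nearest to $u(t)$ in the closed interval with center $z(t_0)$ and radius $\frac M2|t-t_0|$. Then $v$ is admissible. Almost everywhere, $v'=u'$ on $\{v=u\}$ and $|v'|=M/2$ on $\{v\ne u\}$. Moreover, $v(t)$ lies between $u(t)$ and $z(t)$, and for a.e. $t$ the point $z(t)$ is the only minimizer of the convex function $x\mapsto V(x)-f(t)x$. If $v\ne u$, it follows that $\JJ^*(v)<\JJ_a(u)=\inf\JJ_a$, which is impossible.

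Thus $v=u$, and $|u(t)-u(t_0)|\le\frac M2|t-t_0|$ on $[0,T]$. As $t_0\in E$ is arbitrary, $|u'|\le M/2$ a.e. on $E$. This gives $\JJ^*(u)<\JJ_a(u)=\inf\JJ_a$, again a contradiction.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $0<\gamma\le2$. The Lagrangians $L_M$ are autonomous, satisfy {\rm(a)}, {\rm(b)} and {\rm(c$_\gamma$)}, and are polynomial when $\gamma=2$. They have the following properties.
\begin{itemize}
\item[(i)] Let $H>\gamma$, $\ve>0$ and $a=\ve a^H$. Almost surely, Problem \eqref{Eq:P} with $L=L_M$ has no solution for all large $M$.
\item[(ii)] Let $s>\gamma$. For a prevalent set of $a\in\Lambda^s(\R_+)$, Problem \eqref{Eq:P} with $L=L_M$ has no solution for all large $M$.
\end{itemize}
Consequently, almost sure existence fails for some $L_M$ when $H>\gamma$, and prevalent existence fails for some $L_M$ when $s>\gamma$.
\end{theorem}

\begin{proof}
In (i) we fix $s\in(\gamma,H)$. In both cases $\alpha\in\Lambda^s([0,T])$. To apply Lemma \ref{lem:non}, we only have to check the condition on $f$ when $1<\gamma<2$.

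For (i), let $t\in(0,T)$ and use \eqref{Eq:split} with $\phi'(t)\ne0$; this decomposition is valid for every $H>0$. It shows that $f(t)$ has a density, so $f(t)\in\Gamma$ almost surely. By Fubini's theorem, almost surely $f(t)\in\Gamma$ for a.e. $t$.

For (ii), the perturbations violating the condition form a Borel set. Adding a constant $\lambda$ to $a$ adds $r\lambda$ to $f$. By Fubini's theorem, for every $a$ the condition holds for $a+\lambda$, for a.e. $\lambda$. The uniform measure on the constants $\lambda\in[0,1]$ thus shows that this Borel set is shy.

The last assertion follows because countable intersections of almost sure events, or of prevalent sets, are not empty.
\end{proof}

{\bf Remarks.}
\begin{itemize}
\item Since the examples for $\gamma=2$ are polynomial, further smoothness of $L$ does not raise the threshold above $2$. Theorems \ref{th:gauss} and \ref{th:sharp} together give the condition $H\le\min(\gamma,2)$ stated in the introduction, critical case included.
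\item If $\gamma\le1$ or $\gamma=2$, the proof of Lemma \ref{lem:non} uses only the norm of $\alpha$ in $\Lambda^\gamma$. For large $M$, existence then fails on the whole unit ball of $\Lambda^\gamma$. For $1<\gamma<2$, we leave open whether Theorem \ref{th:prev} holds at the endpoint $s=\gamma$.
\end{itemize}

\end{document}
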